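# Least-Action Diffusion Models: Identifying the Denoiser without Assuming Consistency or Conservativeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Daras, Dagan, Dimakis and Daskalakis (2023) proved that a denoiser is correct everywhere if it is consistent everywhere, conservative everywhere, and correct on an open set at one noise level. We show that both structural properties follow from a variational principle. The *action* of a denoiser is the mean squared displacement of its sampler plus the expected quadratic variation of its predictions. It uses the data at a single noise level $\sigma$ and can be localized to any ball. Among smooth denoisers whose predictions are unbiased on average, the optimal denoiser is the unique minimizer, at all noise levels up to $\sigma$. This holds for every data distribution and needs no growth condition. An excess action $\varepsilon$ gives a Kullback–Leibler error of at most $\varepsilon/(2\sigma^2)$ at level $\sigma$, and this constant is optimal. For a denoiser that is already consistent, we also show that conservativeness is equivalent to one inequality at one point.

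## 1 Introduction

A diffusion model (Sohl-Dickstein et al., 2015; Ho et al., 2020; Song et al., 2021) is specified by a denoiser $h(x,t)$. The denoiser should predict a clean sample $x_0$ from a noisy observation $x_t=x$, and it drives a stochastic differential equation that turns noise into samples. Regression trains $h$ only where noisy data are available, but the sampler evaluates it elsewhere too.

Daras et al. (2023) showed that two structural properties carry information from one region to all others. A denoiser is *consistent* if its prediction equals the mean output of its own sampler. It is *conservative* if the score it defines is the gradient of a log-density. A function with both properties is the optimal denoiser of some distribution, and it is determined by its values on an open set at one time.

**The Verification Challenge:** Each property is a system of equations on all of space and time. The authors point out that their training neither tests nor enforces conservativeness, and that their theorem does not cover approximate learning. The later Gaussian uniqueness theorems of Daras et al. (2024) and Kruse et al. (2026) rest on the same two properties.

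**Question 1.** *Can data from one open set and one noise level single out the optimal denoiser among functions that are not assumed to be consistent or conservative? Can this be done stably?*

**Our Approach:** Normalize time so that the noise variance at time $t$ is $t$. Start the sampler of $h$ from a noisy data point $x_T$, and consider

$$
\mathcal A(h)=\mathbb E|x_0-x_T|^2+\mathbb E\int_0^T|J_h(x_t,t)|^2\,dt, \tag{1}
$$

where $J_h$ is the spatial Jacobian and $|\cdot|$ is the Euclidean or Frobenius norm. The first term penalizes moving the sample, and the second penalizes revising the prediction. The expression contains no clean data, no conditional expectation, no curl and no second derivative. It nevertheless identifies the optimal denoiser $h^*$.

**Theorem 1.1 (informal).** *Every $h$ satisfies $\mathcal A(h)\ge\mathcal A(h^*)$. If equality holds and $\mathbb E[h(x_t,t)-x_0]=0$ for each $t$, then $h=h^*$ for all $x$ and all $t\le T$. The same is true for a version of $\mathcal A$ that sees the data only in an arbitrarily small ball. In general, $\mathcal A(h)-\mathcal A(h^*)$ bounds the squared Wasserstein distance between the noisy data and the re-noised output of the model.*

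**Summary of Contributions:**

1. We characterize optimal denoisers as minimizers of an action. Consistency and conservativeness become conclusions.
2. We identify the denoiser from one open set and one time, for arbitrary data distributions and with no bound on the growth of $h$.
3. We prove a dimension-free error bound with optimal constants. It assumes neither property, even approximately.
4. We show that the variance generated by a consistent model exceeds $t\,\nabla\!\cdot h$ by exactly its integrated squared curl. In the theorem of Daras et al., conservativeness can therefore be replaced by one inequality at one point.

## 2 Background

**Denoisers and samplers.** After a change of time and scale, we may take $\sigma_t^2=t$ for $t\in(0,1]$. Let $\varphi_t$ be the density of $N(0,tI_d)$. Given $T\in(0,1]$, a *prior* is a nonzero Borel measure $\mu\ge0$ for which $\mu*\varphi_T$ is finite everywhere. Its denoiser is

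$$
h_\mu(x,t)=\frac{\int a\,\varphi_t(x-a)\,\mu(da)}{\int\varphi_t(x-a)\,\mu(da)}=x+t\nabla\log(\mu*\varphi_t)(x),\qquad 0<t\le T. \tag{2}
$$

The target $p_0^*$ is an arbitrary probability measure. We write $p_t^*=p_0^**\varphi_t$ and $h^*=h_{p_0^*}$.

A function $h:\mathbb R^d\times(0,1]\to\mathbb R^d$ has score $s(x,t)=(h(x,t)-x)/t$. Its sampler, started at time $T$, is the process $x_t=X_{T-t}$, where

$$
dX_r=s(X_r,T-r)\,dr+dB_r. \tag{3}
$$

We write $\mathbb E_{x,t}$ when the sampler starts from $x$ at time $t$.

We call $h$ *admissible* if it is smooth and if, from every starting point, the sampler does not explode and $x_0=\lim_{t\downarrow0}x_t$ exists almost surely. Apart from smoothness, this only asks that the model produce an output.

**Identification via consistency.** The following two properties are due to Daras et al. (2023).

**Property 1 (Consistency).** From every $(x,t)$, the sampler has an integrable output and $h(x,t)=\mathbb E_{x,t}[x_0]$.

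**Property 2 (Conservativeness).** For every $t$, the field $s(\cdot,t)$ is the gradient of the logarithm of a probability density.

**Theorem 2.1** (Daras et al., 2023, Theorem 3.2)**.** *A continuous $h$ has Properties 1 and 2 if and only if it is the denoiser of a probability distribution. If it has both properties and equals $h^*$ on a nonempty open set at one time, then $h=h^*$ everywhere.*

Their proof of the second statement assumes bounded support. We do not use this theorem. Every continuous consistent function is admissible (Lemma A.1), so our setting contains theirs.

## 3 Theory

Fix $T\in(0,1]$. To localize (1), we allow other initial laws.

**Definition 3.1.** An *anchor* is a pair $(\pi,c)$ of a smooth probability density and a smooth vector field on $\mathbb R^d$, such that $\int(|\rho|^2+|J_c|)\,\pi<\infty$. Here $\rho=\nabla\log\pi$ on $\{\pi>0\}$. With the sampler started from $x_T\sim\pi$, the *action* of $h$ is

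$$
\mathcal A(h)=\mathbb E\,|x_0-c(x_T)+T\rho(x_T)|^2+\mathbb E\int_0^T|J_h(x_t,t)|^2dt\ \in[0,\infty].
$$

We also set $\mathcal A_0=\int\big(T^2|\rho|^2+2T\,\nabla\!\cdot c\big)\,\pi$.

A *window* $w$ is either the constant $1$ or a nonzero, nonnegative, smooth function with compact support. The *data anchor* with window $w$ is given by $\pi\propto wp_T^*$ and $c=h^*(\cdot,T)$. Its action is

$$
\mathcal A(h)=\mathbb E\,|x_0-x_T+T\nabla\log w(x_T)|^2+\mathbb E\int_0^T|J_h(x_t,t)|^2dt. \tag{4}
$$

For $w\equiv1$ this is (1). If $w$ is supported in an open ball, then $h^*(\cdot,T)$ on that ball determines the anchor. So (4) uses no more information about the target than Theorem 2.1 does.

In place of consistency we keep one averaged condition for each time.

**Property 3 (Centering).** With $x_T\sim\pi$, we have $\mathbb E[h(x_t,t)-x_0]=0$ for all $t\in(0,T)$.

Our results come from the following identity. Note the transpose in the stochastic integral.

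**Lemma 3.2.** *Let $h$ be admissible with $\mathcal A(h)<\infty$, and let $N=\int_0^TJ_h(X_r,T-r)^\top dB_r$. Then*

$$
\mathcal A(h)-\mathcal A_0=\mathbb E\,|x_0-c(x_T)-N|^2 .
$$

For the stability statement, let $\gamma_a(dx)\propto w(x)\varphi_T(x-a)\,dx$ be the noising kernel seen through the window. Let $q^*(da)\propto(w*\varphi_T)(a)\,p_0^*(da)$ be the output law of the sampler of $h^*$ started from $\pi\propto wp_T^*$. For $w\equiv1$, these are $N(a,TI_d)$ and $p_0^*$.

**Theorem 3.3.** *Let $h$ be admissible and let $T\in(0,1]$.*

1. **Characterization.** *For every anchor, $\mathcal A(h)\ge\mathcal A_0$. Moreover, the following are equivalent:*
   - *$h$ is centered and $\mathcal A(h)=\mathcal A_0$;*
   - *$h=h_\mu$ on $\mathbb R^d\times(0,T]$ for some prior $\mu$, and $h(\cdot,T)=c$ on $\{\pi>0\}$.*

2. **Identification.** *Take the data anchor of any target and any window. Then $\mathcal A(h^*)=\mathcal A_0$. If $h$ is centered and $\mathcal A(h)\le\mathcal A(h^*)$, then $h=h^*$ on $\mathbb R^d\times(0,T]$. If in addition $h$ is consistent, then $h=h^*$ on $\mathbb R^d\times(0,1]$.*

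3. **Stability.** *Take a data anchor with a log-concave window. Let $\varepsilon=\mathcal A(h)-\mathcal A(h^*)$ and let $q$ be the law of $x_0$. Then, whether or not $h$ is centered,*
$$
\mathrm{KL}\Big(\pi\,\Big\|\int\gamma_a\,q(da)\Big)\le\frac{\varepsilon}{2T},\qquad W_2^2\Big(\pi,\int\gamma_a\,q(da)\Big)\le\varepsilon. \tag{5}
$$
*Neither constant can be improved. Along any sequence of admissible functions with $\varepsilon\to0$, the laws $q$ converge weakly to $q^*$.*

Every ball supports a log-concave window. For $w\equiv1$, the two laws in (5) are $p_T^*$ and $q*\varphi_T$. In part 2, consistency is needed only for the times $t>T$, which the action does not see. For $T=1$ it is not needed at all.

Part 1 includes a test that uses no data: take $c=h(\cdot,T)$ and any smooth compactly supported density $\pi$. By (2), the resulting prior is finite exactly when Property 2 holds at the single time $T$. Infinite priors do occur, since Lebesgue measure gives $h(x,t)=x$.

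*Proof overview.* Shift a trajectory by $(t/T)v$ for a vector $v$. This moves $x_T$ by $v$ and leaves $x_0$ fixed. By Girsanov's theorem, the derivative of the log-likelihood under this shift is $v\cdot(\rho+N/T)$. Integration by parts then gives Lemma 3.2.

At equality, the mean output $\bar h(x,t)=\mathbb E_{x,t}[x_0]$ has Jacobian $J_h^\top$. So $h-\bar h$ has an antisymmetric Jacobian, which must be constant in space. The Kolmogorov equation makes this Jacobian proportional to $1/t$, and finiteness of the action makes it zero. Centering then gives $h=\bar h$. Thus $h$ is consistent and curl-free, and Widder's theorem provides $\mu$.

Away from equality, the excess action bounds the Fisher information of the law of $x_T$ given $x_0$, relative to $\gamma_{x_0}$. The log-Sobolev inequality gives (5). The full proof is in Appendix A. ∎

For a consistent model, the ball can be shrunk to a point. Let

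$$
V(x,t)=\mathbb E_{x,t}|x_0-h(x,t)|^2\in[0,\infty]
$$

be the variance that the model generates.

**Theorem 3.4.** *Let $h$ be continuous and consistent, and let $(\bar x,T)$ be any point.*

1. *We have $V(\bar x,T)\ge T\,\nabla\!\cdot h(\bar x,T)$. When $V(\bar x,T)$ is finite,*
$$
V(\bar x,T)-T\,\nabla\!\cdot h(\bar x,T)=\frac12\,\mathbb E_{\bar x,T}\int_0^T|J_h-J_h^\top|^2(x_t,t)\,dt. \tag{6}
$$
2. *The inequality $V(\bar x,T)\le T\,\nabla\!\cdot h(\bar x,T)$ holds if and only if $h=h_\mu$ on $\mathbb R^d\times(0,T]$ for some prior $\mu$.*
3. *If that inequality holds and $h(\cdot,T)=h^*(\cdot,T)$ on a nonempty open set, then $h=h^*$ on $\mathbb R^d\times(0,1]$.*

The proof is in Appendix B. Properties 1 and 2 give $h=h_\mu$ by Lemmas A.1 and A.5. They therefore imply this inequality, and, with agreement on a ball, the hypotheses of Theorem 3.3(2). Both identification results thus contain that of Theorem 2.1.

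## 4 Method

Theorem 3.3 suggests minimizing (1) subject to centering. On any interval $[\delta,T]$ with $\delta>0$, Itô's formula gives

$$
\sum_i|h(x_{t_{i+1}},t_{i+1})-h(x_{t_i},t_i)|^2\longrightarrow\int_\delta^T|J_h(x_t,t)|^2dt
$$

in probability as the mesh tends to zero. The second term of the action is therefore a consistency penalty along a *single* trajectory.

Daras et al. penalize the square of the conditional mean of an increment, and they use two independent continuations to avoid penalizing its variance. The action keeps this variance. The displacement term exactly cancels the bias that it introduces.

If $h$ is consistent and has finite action, then $x_0=h(x_T,T)+\int_0^TJ_h\,dB$ and $h$ is centered. For a data anchor, Lemma 3.2 then reads

$$
\mathcal A(h)-\mathcal A(h^*)=\mathbb E\,|h-h^*|^2(x_T,T)+\mathbb E\int_0^T|J_h-J_h^\top|^2(x_t,t)\,dt .
$$

On consistent models, the action thus enforces conservativeness without computing a curl.

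## 5 Examples

We use the following form of (3):

$$
x_t=\frac tT\,x_T+t\int_t^T\frac{h(x_u,u)}{u^2}\,du+t\int_0^{T-t}\frac{dB_r}{T-r}.
$$

The last term is a Brownian bridge. Hence $x_0=\lim_{t\downarrow0}h(x_t,t)$ whenever that limit exists.

**Gaussian data.** Let $d=1$, $p_0^*=N(0,\alpha)$ and $w\equiv1$. Take a smooth $g>0$ on $[0,1]$ with $g(0)=1$, and set $h(x,t)=j(t)x$ with $j=1+tg'/g$. Then $x_0=g(T)x_T+\int_0^Tg(T-r)\,dB_r$. Since $jg=(tg)'$,

$$
\mathcal A(h)=(\alpha+T)(1-g(T))^2+2Tg(T)+\int_0^T(j-g)^2dt.
$$

The minimum requires $j=g$, which is consistency, and $g(T)=\alpha/(\alpha+T)$. Together these give $h=\alpha x/(\alpha+t)=h^*$.

**The constants are optimal.** Let $p_0^*=\delta_0$, $w\equiv1$ and $h\equiv v$. Then $x_0=v$ and $\varepsilon=|v|^2$. The laws in (5) are $N(0,TI_d)$ and $N(v,TI_d)$, so both inequalities are equalities.

**Centering is necessary.** For the same target, let $h(x,t)=tv$ with $v\neq0$. Then $x_0=0$ and $J_h=0$. So $h$ has minimal action, although $h\ne h^*$.

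**The variance inequality can be strict.** In $\mathbb R^2$, let $h(x,t)=\tanh(x^{(1)}/t)\,(1,1)$. Its first coordinate is the denoiser of a uniform random sign. Hence $h(x_t,t)$ is a bounded martingale along the sampler, and $h$ is consistent. Here $V=2\operatorname{sech}^2(x^{(1)}/t)=2t\,\nabla\!\cdot h$.

**Normalized data.** Suppose that $p_0^*$ lives on the sphere of radius $R$, as sign vectors and one-hot encodings do. Let $h$ be continuous and consistent, with $|h|\le R$, and let $h(\cdot,T)=h^*(\cdot,T)$ near $\bar x$. At $(\bar x,T)$,

$$
V\le R^2-|h|^2=R^2-|h^*|^2=T\,\nabla\!\cdot h^*=T\,\nabla\!\cdot h .
$$

The inequality in Theorem 3.4 holds automatically, so $h=h^*$.

## 6 Related Work

The closest result is Theorem 2.1. We take from Daras et al. (2023) the martingale view of consistency, the passage from a conservative consistent score to the heat equation, and the use of analyticity. Daras et al. (2024) apply that theorem to learning from noisy data. Kruse et al. (2026) extend identification by consistency to other noise laws. They remove the gradient assumption for four jump processes under boundedness conditions, and retain it for Gaussian noise. Lai et al. (2023) penalize the residual of the score Fokker–Planck equation. Sarkar (2026) treats that equation as a Burgers system and shows that it preserves zero curl.

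The reverse diffusion is known to minimize a control cost when *both* endpoint laws are prescribed (Föllmer, 1985; see also Biroli and Mézard, 2026). Our action prescribes only the noisy endpoint. Stein (1981) and Hyvärinen (2005) identify the denoiser or score at the observed noise level, whereas the action also identifies it at all lower levels. Weighting to remove boundary terms, as our window does, appears in Hyvärinen (2007).

Our tools are classical. The integration by parts is of the type introduced by Bismut (1984). Roelly and Thieullen (2005) use related formulas to study bridges and gradient drifts. The bound $\mathcal A\ge\mathcal A_0$ is a path-space relative of the van Trees inequality (Gill and Levit, 1995). For true denoisers, $V=t\,\nabla\!\cdot h$ is the identity of Hatsell and Nolte (1971). Equation (6) is similar in spirit to the fluctuation–response equality of Harada and Sasa (2005). To our knowledge, the action principle, its equality and stability statements, and the one-point criterion are new.

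## 7 Conclusions and Future Work

One scalar inequality, together with centering, forces a denoiser to be consistent, conservative and correct. The slack in this inequality controls the error with optimal constants.

Our results concern population quantities and the continuous-time sampler. We report no experiments and do not analyze optimization or discretization. The bound (5) compares noised laws. For the clean laws we prove only weak convergence and, when $w\equiv1$, the Fourier bound (10). We also do not settle whether the variance inequality can be dropped from Theorem 3.4(3) for arbitrary $h$ and arbitrary targets.

## A Proof of Theorem 3.3

Section A.1 collects notation and standard facts. Section A.2 derives the theorem from four lemmas, which are proved in Sections A.3–A.6.

### A.1 Preliminaries

**The sampler.** Our convention is $(J_F)_{ij}=\partial_jF_i$. For a function $F$ of $(x,t)$, write $F[r]=F(X_r,T-r)$ and

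$$
\mathcal LF=-\partial_tF+(s\cdot\nabla)F+\tfrac12\Delta F .
$$

Itô's formula reads $dF[r]=(\mathcal LF)[r]\,dr+J_F[r]\,dB_r$. Let $\mathcal F_r$ be the filtration of the sampler. Set $N_r=\int_0^rJ_h^\top dB$, so that $N=N_T$. Since $h=x+ts$, we have $\mathcal Lh=t\,\mathcal Ls$.

The drift is locally bounded and the sampler does not explode. By Girsanov's theorem, the law of $X_r$ is therefore equivalent to Lebesgue measure for $0<r<T$.

**Cited results.**

**(P1)** Consider $\mathcal Lu=0$ on a cylinder (a ball times a time interval), with bounded drift, and let $d+2<p<\infty$. The Dirichlet problem with smooth data has a $W^{2,1}_p$ solution, and Itô's formula applies to it. On smaller cylinders, including their top face, the $W^{2,1}_p$ norm of a solution is at most a constant times its supremum. Interior Schauder estimates hold when the drift is Hölder continuous. Nonnegative solutions satisfy the parabolic Harnack inequality (Krylov, 1980; Lieberman, 1996).

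**(P2)** Every positive solution of $\partial_tp=\frac12\Delta p$ on $\mathbb R^d\times(0,T)$ equals $\mu*\varphi_t$ for a Borel measure $\mu\ge0$ (Widder, 1944; Aronson, 1968).

**(P3)** Let $\gamma\propto e^{-\Phi}$ be a probability measure on an open convex set $O$, with $\Phi-|x|^2/(2T)$ convex. Let $\nu=F\gamma$ be a probability measure with $F\in W^{1,1}_{\rm loc}(O)$. Then

$$
\mathrm{KL}(\nu\|\gamma)\le\frac T2\int_{\{F>0\}}\frac{|\nabla F|^2}{F}\,d\gamma,\qquad W_2^2(\nu,\gamma)\le2T\,\mathrm{KL}(\nu\|\gamma)
$$

(Bakry and Émery, 1985; Bobkov and Ledoux, 2000).

The following consequence of (P1) is proved in Section B.2.

**Lemma A.1.** *(a) A continuous consistent $h$ is smooth and satisfies $\mathcal Lh=0$. From any starting point, $h[r]=\mathbb E[x_0\mid\mathcal F_r]$.*

*(b) Let $h$ be admissible, and let $f$ be a Borel function with $\mathbb E_{\bar x,T}|f(x_0)|<\infty$ for one $\bar x$. Then $u(x,t)=\mathbb E_{x,t}f(x_0)$ is finite and smooth on $\mathbb R^d\times(0,T)$, and $\mathcal Lu=0$ there.*

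**Lemma A.2.** *Let $\mu$ be a prior and $h=h_\mu$. From $(x,t)$ with $t\le T$, the output $x_0$ has the posterior law, proportional to $\varphi_t(x-a)\mu(da)$. Its mean is $h(x,t)$ and its covariance is $tJ_h(x,t)$. From $(x,T)$ we have*

$$
x_0=h(x,T)+N,\qquad \mathbb E_{x,T}\int_0^T|J_h|^2\,dr=T\,\nabla\!\cdot h(x,T).
$$

*Proof.* Put $p(\cdot,t)=\mu*\varphi_t$. Draw $a$ from the posterior and run a Brownian bridge from $x$ to $a$. The resulting process is Markov, with transition density $\varphi_{t-t'}(x-y)\,p(y,t')/p(x,t)$. This is the Doob transform of Brownian motion with drift $\nabla\log p=s$, so it is the sampler.

The posterior has all exponential moments, because $p(\cdot,t)$ is finite everywhere. Differentiating (2) gives the covariance formula, so $J_h$ is symmetric. Finally, $h[r]$ is a square-integrable martingale closed by $x_0$, and it equals $h(x,T)+\int_0^rJ_h\,dB$. Symmetry and Itô's isometry finish the proof. ∎

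Data anchors satisfy Definition 3.1. For a compactly supported window, this follows from the inequality $|\nabla w|^2\le Cw$, which holds for nonnegative functions with bounded Hessian. For $w\equiv1$, the matrix $J_c$ is positive semidefinite, and the law of total variance gives $\int(T^2|\rho|^2+T\,\nabla\!\cdot c)\,\pi=dT$.

### A.2 Main proof

**Lemma A.3.** *Let $h$ be admissible. Let $x_T\sim\pi$, where $\pi$ is smooth with $\int|\rho|^2\pi<\infty$, and assume that $\mathbb E\int_0^T|J_h|^2dr<\infty$. Then for all $\psi=\psi(x,a)$ in $C_c^\infty(\mathbb R^{2d})$,*

$$
T\,\mathbb E[\nabla_x\psi(x_T,x_0)]=-\mathbb E\big[\psi(x_T,x_0)\,(T\rho(x_T)+N)\big]. \tag{7}
$$

**Lemma A.4.** *Let $h$ be admissible. Suppose that, from one point $(\bar x,T)$, we have $\mathbb E\int_0^T|J_h|^2dr<\infty$ and $x_0-N$ is almost surely constant. Then $J_h$ is symmetric on $\mathbb R^d\times(0,T]$. Moreover, for $t<T$, the difference $h(x,t)-\mathbb E_{x,t}[x_0]$ depends only on $t$.*

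**Lemma A.5.** *If $h$ is smooth, $J_h$ is symmetric and $\mathcal Lh=0$ on $\mathbb R^d\times(0,T]$, then $h=h_\mu$ there for some prior $\mu$. If also $h(\cdot,T)=h^*(\cdot,T)$ on a nonempty open set, then $h=h^*$ on $\mathbb R^d\times(0,T]$.*

**Lemma A.6.** *If $h$ is continuous and consistent and $h(\cdot,T)=h^*(\cdot,T)$, then $h=h^*$ on $\mathbb R^d\times[T,1]$.*

**Proof of Lemma 3.2.** Put $D=x_0-c(x_T)$. It is square integrable because the action is finite. Let $\chi\in C_c^\infty(\mathbb R^d)$ equal $1$ near the origin. Apply the $i$-th coordinate of (7) to

$$
\psi(x,a)=(a_i-c_i(x))\,\chi(x/n)\,\chi(a/n),
$$

and sum over $i$. The term containing $\nabla\chi$ is $O(\mathbb E|D|/n)$. Dominated convergence gives

$$
\mathbb E[D\cdot(T\rho+N)]=T\,\mathbb E[\nabla\!\cdot c]. \tag{8}
$$

Since $|J_h^\top|=|J_h|$, Itô's isometry and (8) yield

$$
\mathbb E|D-N|^2=\mathbb E|D|^2+2T\,\mathbb E[D\cdot\rho]+\mathbb E\int_0^T|J_h|^2dr-2T\,\mathbb E[\nabla\!\cdot c]=\mathcal A(h)-\mathcal A_0.\qquad∎
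$$

**Part 1.** Lemma 3.2 gives $\mathcal A(h)\ge\mathcal A_0$.

Suppose that $h$ is centered and $\mathcal A(h)=\mathcal A_0$. Then $x_0=c(x_T)+N$ almost surely, so Lemma A.4 applies at $\pi$-almost every $\bar x$. Hence $J_h$ is symmetric and $h=\bar h+b(t)$ for $t<T$, where $\bar h(x,t)=\mathbb E_{x,t}[x_0]$. The Markov property gives $\bar h(x_t,t)=c(x_T)+N_{T-t}$, so

$$
h(x_t,t)-x_0=b(t)+N_{T-t}-N_T .
$$

Taking expectations shows that $b=0$. By Lemma A.1(b), $\mathcal Lh=0$ for $t<T$, and by continuity also at $t=T$. Lemma A.5 gives $h=h_\mu$. By Lemma A.2, $h(x,T)=\mathbb E_{x,T}[x_0]=c(x)$ for $\pi$-almost every $x$. Continuity extends this to all of $\{\pi>0\}$.

Conversely, suppose that $h=h_\mu$ and that $h(\cdot,T)=c$ on the open set $\{\pi>0\}$. Lemma A.2 gives $D=N$ and $\mathbb E|N|^2=T\,\mathbb E[\nabla\!\cdot c]<\infty$. So the action is finite, and it equals $\mathcal A_0$ by Lemma 3.2. Also $h(x_t,t)-x_0=N_{T-t}-N_T$ has mean zero.

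**Part 2.** Part 1 applied to $h^*$ gives $\mathcal A(h^*)=\mathcal A_0$. Let $h$ be centered with $\mathcal A(h)\le\mathcal A(h^*)$. The proof of part 1 shows that $J_h$ is symmetric, that $\mathcal Lh=0$, and that $h(\cdot,T)=h^*(\cdot,T)$ on $\{w>0\}$. Lemma A.5 gives $h=h^*$ for $t\le T$. For consistent $h$, Lemma A.6 covers $t>T$.

**Part 3.** Assume that $\varepsilon<\infty$. Put $\zeta=x_0-c(x_T)-N$, so that $\mathbb E|\zeta|^2=\varepsilon$. The set $O=\{w>0\}$ is open and convex, and $c-T\rho=x-T\nabla\log w$ on it. Identifying $\gamma_a$ with its density, we obtain

$$
T\rho(x_T)+N=T\,(\nabla\log\gamma_{x_0})(x_T)-\zeta .
$$

Let $\nu_a$ be the law of $x_T$ given $x_0=a$. It is carried by $O$ for $q$-almost every $a$. Let $z(x,a)=\mathbb E[\zeta\mid x_T=x,\,x_0=a]$.

Apply (7) to products $\psi_1(x)\psi_2(a)$, with $\psi_1$ ranging over a countable dense family in $C_c^\infty(O)$. For $q$-almost every $a$, this gives

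$$
\nabla\nu_a=\big(\nabla\log\gamma_a-z(\cdot,a)/T\big)\,\nu_a
$$

in the sense of distributions on $O$. The Radon measure $F_a=\nu_a/\gamma_a$ therefore satisfies $\nabla F_a=-z(\cdot,a)F_a/T$.

A distribution whose gradient is a Radon measure is a function of locally bounded variation. So $F_a$ is a function, and the same equation shows that $F_a\in W^{1,1}_{\rm loc}(O)$. By (P3) and Jensen's inequality,

$$
\int\mathrm{KL}(\nu_a\|\gamma_a)\,q(da)\le\frac1{2T}\,\mathbb E|z(x_T,x_0)|^2\le\frac{\varepsilon}{2T}. \tag{9}
$$

Using (P3) again gives $\int W_2^2(\nu_a,\gamma_a)\,q(da)\le\varepsilon$. Since $\pi=\int\nu_a\,q(da)$, joint convexity of $\mathrm{KL}$ and of $W_2^2$ proves (5). Optimality of the constants was shown in Section 5.

It remains to prove convergence. If $w\equiv1$, then (5) bounds the difference of the characteristic functions:

$$
|\hat q(\omega)-\hat p_0^*(\omega)|\le|\omega|\,e^{T|\omega|^2/2}\sqrt\varepsilon . \tag{10}
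$$

Lévy's continuity theorem then applies.

Now let $w$ have compact support, and let $K\subset O$ be compact. Choose $\kappa>0$ so that the closed $2\kappa$-neighborhood of $K$ lies in $O$. For $a\ne0$, let $x^a$ maximize $a\cdot x$ over $K$. Compare $K$ with the ball of radius $\kappa/2$ around $x^a+\kappa a/|a|$. Since $\gamma_a\propto e^{a\cdot x/T}\,w(x)e^{-|x|^2/(2T)}$, we get $\gamma_a(K)\le C_Ke^{-\kappa|a|/(2T)}$. By (9) and Pinsker's inequality,

$$
q(|a|>R)\le\pi(K^c)+C_Ke^{-\kappa R/(2T)}+\sqrt{\varepsilon/(4T)} .
$$

Hence the laws $q$ are tight along any sequence with $\varepsilon\to0$.

The map $a\mapsto\gamma_a$ is weakly continuous. By (5), every limit point $q_\infty$ therefore satisfies $\pi=\int\gamma_a\,q_\infty(da)$. With $\mu=q_\infty/(w*\varphi_T)$, this says that $\mu*\varphi_T=Cp_T^*$ almost everywhere on $O$, for a constant $C$.

So the Laplace transforms of $e^{-|a|^2/(2T)}\mu$ and $Ce^{-|a|^2/(2T)}p_0^*$ agree almost everywhere on an open set. A Laplace transform is finite on a convex set and continuous in its interior, so they agree on the whole open set. The two measures are then equal. Thus $\mu=Cp_0^*$ and $q_\infty=q^*$. ∎

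### A.3 Proof of Lemma A.3

Start the sampler at $(x,T)$. Write $t=T-r$ and set $Z_r=X_r-(t/T)x$. Then $Z_0=0$ and

$$
dZ_r=\Big(b_r(x)-\frac{Z_r}t\Big)dr+dB_r,\qquad b_r(x)=\frac1t\,h\Big(Z_r+\frac tTx,\;t\Big).
$$

Let $\tau_n=\inf\{r:|Z_r|\ge n\}\wedge(T-T/n)$. As a functional of the path $Z$, this stopping time does not involve $x$.

Let $\mathbb W$ be the law of the Brownian bridge $dZ=-(Z/t)\,dr+d\beta$ with $Z_0=0$. For $x$ in a compact set and $r\le\tau_n$, the function $b_r(x)$ and its first two derivatives in $x$ are bounded uniformly over paths. By Girsanov's theorem, the law of $Z$ up to time $\tau_n$ has density

$$
L(x)=\exp\Big(\int_0^{\tau_n}b_r(x)\cdot d\beta_r-\frac12\int_0^{\tau_n}|b_r(x)|^2dr\Big)
$$

with respect to $\mathbb W$. The same bounds make $x\mapsto L(x)$ continuously differentiable in $L^2(\mathbb W)$.

The Jacobian of $b_r$ in $x$ is $J_h/T$, and $d\beta-b\,dr=dB$. Hence $\nabla L=L\,N_{\tau_n}/T$. It follows that

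$$
\Psi(x)=\mathbb E_{x,T}[\psi(x,Z_{\tau_n})]=\mathbb E_{\mathbb W}[L(x)\,\psi(x,Z_{\tau_n})]
$$

is $C^1$ with compact support, and that

$$
T\,\nabla\Psi(x)=\mathbb E_{x,T}\big[T\,\nabla_x\psi(x,Z_{\tau_n})+\psi(x,Z_{\tau_n})\,N_{\tau_n}\big].
$$

Now use $\int\nabla(\pi\Psi)\,dx=0$, noting that $\nabla\pi=0$ wherever $\pi=0$. This gives (7) with $(Z_{\tau_n},N_{\tau_n})$ in place of $(x_0,N)$.

By admissibility, $\tau_n\uparrow T$ and $Z_{\tau_n}\to x_0$ almost surely. Also $N_{\tau_n}\to N$ in $L^2$. Since $\psi$ and $\nabla_x\psi$ are bounded and continuous, we may pass to the limit. ∎

### A.4 Proof of Lemma A.4

Write $x_0=v+N$ with $v$ constant. By Lemma A.1(b), $\bar h(x,t)=\mathbb E_{x,t}[x_0]$ is smooth for $t<T$ and satisfies $\mathcal L\bar h=0$.

The Markov property gives $\bar h[r]=v+N_r$ for $0<r<T$, while Itô's formula gives $d\bar h[r]=J_{\bar h}\,dB$. The quadratic variation of the difference vanishes, so $J_{\bar h}=J_h^\top$ along almost every path. Each $X_r$ has full support, so by continuity

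$$
J_{\bar h}=J_h^\top\quad\text{on }\mathbb R^d\times(0,T). \tag{11}
$$

The function $k=h-\bar h$ thus has the antisymmetric Jacobian $\Omega=J_h-J_h^\top$. The array $\partial_l\partial_jk_i$ is symmetric in $(j,l)$ and antisymmetric in $(i,j)$, and any such array is zero. Hence $\Omega=\Omega(t)$.

Differentiating $\mathcal L\bar h=0$ in space gives $\mathcal LJ_{\bar h}=-J_{\bar h}J_s$. Using $J_h=I+tJ_s$ and (11), we obtain

$$
\mathcal L(tJ_{\bar h})=-J_{\bar h}(I+tJ_s)=-J_h^\top J_h .
$$

The right side is symmetric. Taking antisymmetric parts gives $(t\,\Omega(t))'=0$, so $\Omega(t)=\Omega_0/t$. On the other hand,

$$
\int_0^T|\Omega(t)|^2dt\le4\,\mathbb E_{\bar x,T}\int_0^T|J_h|^2dr<\infty .
$$

Therefore $\Omega_0=0$. So $k$ depends only on $t$, and $J_h$ is symmetric for $t<T$. Symmetry extends to $t=T$ by continuity. ∎

### A.5 Proof of Lemma A.5

Since $J_s$ is symmetric, $s=\nabla\phi$ for a smooth function $\phi$. The equation $\mathcal Ls=0$ becomes

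$$
\nabla\big(\partial_t\phi-\tfrac12|\nabla\phi|^2-\tfrac12\Delta\phi\big)=0 .
$$

After subtracting a function of $t$ from $\phi$, the function $p=e^\phi$ is a positive solution of the heat equation. By (P2), $p(\cdot,t)=\mu*\varphi_t$ for $t<T$. Since $t^{d/2}\varphi_t$ increases with $t$, monotone convergence extends this to $t=T$. So $\mu$ is a prior and $h=h_\mu$.

The functions $\mu*\varphi_T$ and $p_T^*$ are positive and real analytic, because each is a Gaussian times a Laplace transform that is finite everywhere. If their logarithmic gradients agree on an open set, they agree everywhere, and so $\mu*\varphi_T=Cp_T^*$. Integrating shows that $\mu$ is finite. Taking Fourier transforms gives $\mu=Cp_0^*$. ∎

### A.6 Proof of Lemma A.6

Constants $C$ below depend only on $T$, $d$ and $p_0^*$. Let $s^*$ be the score of $h^*$.

*Bounds for the target.* Choose $R$ with $p_0^*(|a|\le R)\ge1/2$. Under the posterior at $(x,t)$, Jensen's inequality gives

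$$
\exp\Big(\frac{\mathbb E|a-x|^2}{2t}\Big)\le\Big(\int e^{-|a-x|^2/(2t)}\,p_0^*(da)\Big)^{-1}\le2e^{(|x|+R)^2/(2t)} .
$$

By Lemma A.2, for $t\in[T,1]$ we therefore have

$$
|s^*|\le C(1+|x|),\qquad|J_{s^*}|\le C(1+|x|^2). \tag{12}
$$

Suppose that $s(\cdot,t_1)=s^*(\cdot,t_1)$ for some $t_1\in[T,1)$. We show that $s=s^*$ on $[t_1,t_1+\eta]\cap(0,1]$, with $\eta\in(0,1]$ independent of $t_1$. Finitely many such steps prove the lemma. Start the sampler at a point $(x,t)$ of this strip, and put $\ell=t-t_1\le\eta$.

*Growth of $s$.* We have $ds[r]=(t-r)^{-1}\,d(h[r]-B_r)$. The process $h[r]-B_r$ is a martingale by Lemma A.1(a), and the integrand is smooth and deterministic. Integration by parts shows that $s[r]$ is a true martingale on $[0,\ell]$.

Hence $\mathbb E|s[r]|\le m:=\mathbb E|s^*(X_\ell,t_1)|<\infty$ for $r\le\ell$. By (3) and (12),

$$
m\le C\big(1+|x|+\eta m+\sqrt d\big).
$$

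For small $\eta$, this gives $|s(x,t)|\le m\le C(1+|x|)$ throughout the strip. Gronwall's inequality then yields

$$
S:=\sup_{r\le\ell}|X_r|\le C\Big(1+|x|+\sup_{r\le\ell}|B_r|\Big).
$$

*Uniqueness.* Let $e=s-s^*$. We have $\mathcal Ls=0$. The function $s^*$ solves the same equation with its own drift, so $\mathcal Ls^*=J_{s^*}e$. Hence $\mathcal Le=-J_{s^*}e$.

Let $M_r$ solve $M_r'=M_rJ_{s^*}[r]$ with $M_0=I$. Then $M_re[r]$ is a local martingale. By (12), its supremum is at most $C(1+S)\exp(C\eta(1+S^2))$. The supremum of Brownian motion has Gaussian tails, so this bound is integrable once $\eta$ is small, with a threshold independent of $x$ and $t_1$. Thus $M_re[r]$ is a martingale, and $e(x,t)=\mathbb E[M_\ell\,e[\ell]]=0$. ∎

## B Other proofs

### B.1 Proof of Theorem 3.4

If $V(\bar x,T)=\infty$, part 1 is immediate. Assume that it is finite. By Lemma A.1(b) with $f(a)=|a|^2$, the function $V$ is locally bounded on $\mathbb R^d\times(0,T)$.

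At every point $(x,t)$ of that set, and also at $(\bar x,T)$, Lemma A.1(a) gives

$$
x_0-h(x,t)=\int_0^tJ_h\,dB,\qquad V(x,t)=\mathbb E_{x,t}\int_0^t|J_h|^2dr .
$$

So $\Theta(x,t)=\mathbb E_{x,t}\int_0^t\operatorname{tr}(J_h^2)\,dr$ is well defined at these points, and $|\Theta|\le V$.

Fix $t<T$ and a smooth compactly supported density $\pi$. With the anchor $(\pi,h(\cdot,t))$ at time $t$, the action is finite, so (8) applies. Here $D=\int J_h\,dB$. Thus $\mathbb E[D\cdot\rho]=0$, and Itô's isometry gives $\mathbb E[D\cdot N]=\int\Theta(\cdot,t)\,\pi$. Since $\pi$ is arbitrary,

$$
\Theta(\cdot,t)=t\,\nabla\!\cdot h(\cdot,t)\quad\text{almost everywhere.}
$$

Now start at $(\bar x,T)$, and let $Y=\int_0^T\operatorname{tr}(J_h^2)\,dr$, which is integrable. For $0<r<T$ the variable $X_r$ has a density, so the Markov property gives

$$
\mathbb E[Y\mid\mathcal F_r]=\int_0^r\operatorname{tr}(J_h^2)[u]\,du+(T-r)\,(\nabla\!\cdot h)[r]\quad\text{almost surely.}
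$$

Let $r\downarrow0$ along a sequence. The left side is uniformly integrable with mean $\Theta(\bar x,T)$. The right side tends almost surely to $T\,\nabla\!\cdot h(\bar x,T)$. These two numbers are therefore equal. Equation (6) follows from $|J|^2-\operatorname{tr}(J^2)=\frac12|J-J^\top|^2$.

For part 2, suppose that $V(\bar x,T)\le T\,\nabla\!\cdot h(\bar x,T)$. Then $V(\bar x,T)$ is finite and the right side of (6) vanishes. By full support and continuity, $J_h$ is symmetric on $\mathbb R^d\times(0,T]$. Lemmas A.1(a) and A.5 give $h=h_\mu$. The converse is contained in Lemma A.2.

Part 3 follows from Lemma A.5 for $t\le T$ and from Lemma A.6 for $t\ge T$. ∎

### B.2 Proof of Lemma A.1

Fix a cylinder whose closure is a compact subset of $\mathbb R^d\times(0,1]$. For a bounded Borel function $\psi$ on its parabolic boundary, let $H\psi(x,t)$ be the expected value of $\psi$ at the point where the sampler from $(x,t)$ leaves the cylinder.

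For smooth $\psi$, Itô's formula identifies $H\psi$ with the solution provided by (P1). The set of $\psi$ for which $H\psi$ is a $W^{2,1}_{p,\rm loc}$ solution is closed under bounded pointwise limits, by the interior estimate. By the monotone class theorem, it contains every bounded Borel function.

(a) Consistency and the Markov property give $h[r]=\mathbb E[x_0\mid\mathcal F_r]$. Optional stopping gives $h=Hh$ in every cylinder. So $h$ is a $W^{2,1}_{p,\rm loc}$ solution of $\mathcal Lh=0$, and in particular it is locally Hölder continuous. The drift $s=(h-x)/t$ has the same regularity as $h$. Repeated use of the Schauder estimates shows that $h$ is smooth.

(b) For bounded $f$, the strong Markov property gives $u=Hu$ in every cylinder. So $u$ solves $\mathcal Lu=0$, and it is smooth because the drift is.

For $f\ge0$, let $u_n$ correspond to $f\wedge n$. For every compact $K\subset\mathbb R^d\times(0,T)$, Harnack's inequality gives

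$$
\sup_Ku_n\le C_K\,u_n(\bar x,T)\le C_K\,\mathbb E_{\bar x,T}f(x_0).
$$

Hence $u=\lim u_n$ is locally bounded for $t<T$. It again satisfies $u=Hu$, so it is a smooth solution. A general $f$ is the difference of its positive and negative parts. ∎
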